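# A Necessary and Sufficient Condition for Exact Distributed Optimization of a Class of Nonlinear Agents With Disturbed Sensors and Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine which disturbances a network can reject while solving a distributed optimization problem. The agents are uncertain nonlinear systems with unity relative degree and bounded-input bounded-state inverse dynamics. They interact over a known strongly connected digraph, share a clock, and exchange no messages. The costs are convex with locally Lipschitz gradients, and at least one is strongly convex. Actuator disturbances are arbitrary bounded signals. The gradient and relative-output sensors are disturbed by any given compact, shift-invariant family of uniformly Lipschitz signals. To this family we attach a number $r$, defined through quadratic costs alone. We prove that the best semi-global steady-state error, in the worst case over the agent class, lies between $r/2$ and $r$. Exact optimization is therefore solvable if and only if $r=0$. For band-limited disturbances this becomes a rank test on the Laplacian at each frequency. The general controller uses growing sampling rates, memory and inputs. A finite-dimensional controller with bounded gains gives exponential convergence under the same rank test when the sensor disturbances are sinusoids of known frequencies, the actuator disturbances come from linear exosystems, the outputs are scalar, the graph is undirected, the gradients are globally Lipschitz, and the inverse dynamics converge exponentially.

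**Index Terms**—Distributed optimization, disturbance rejection, fundamental limitations, internal model (IM), nonlinear systems, sensor disturbances.

## I. INTRODUCTION

In distributed optimization with physical agents, all outputs must reach the minimizer of a sum of local costs. Each agent senses only its own gradient and its output relative to its neighbors. Proportional-integral laws solve this problem for single integrators [2], [3]. Wang, Hong and Ji [1] added an internal model (IM) and obtained exact optimization for nonlinear agents of unity relative degree, with actuator disturbances generated by linear exosystems. Later work covers unknown frequencies [4], broader nonlinear agents [5], [6], unbalanced digraphs [7], and exosystem-dependent costs for a single plant [8].

The treatment of more general disturbances was left open in [1]. In all the results above, exactness rests on uncorrupted gradient and neighbor information. This reflects a classical requirement of robust regulation: the error must be readable from the measurements [9]. Once the sensors are disturbed, an IM drives the wrong signal to zero.

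Sensor corruption has been studied in neighboring problems. These include sinusoidal sensor disturbances in linear plants [10], constant biases in consensus with a perfect communication network [11], and sparse attacks on known linear systems [12]. For a server that queries gradients with bounded perturbations, without dynamics, the attainable suboptimality is known up to a constant factor [13]. We know of no characterization of the sensor and actuator disturbances under which a network with unknown convex costs can optimize exactly.

There are three obstacles. First, an unknown nonlinear gradient can turn a real oscillation into a signal that looks like an admissible disturbance. Second, the only sensor that sees an agent's error may belong to another agent. Third, the integral action in [1] relies on a conservation law that sensor disturbances destroy.

The contributions of this paper are as follows.

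1. For the class of problems in Section II, we determine the optimal worst-case steady-state error within a factor of two, for every disturbance family and every strongly connected graph (Theorem 1). The lower bound holds for single integrators, quadratic costs and centralized control. The upper bound holds for nonlinear agents and general convex costs, without messages. This yields a necessary and sufficient condition for exact optimization.
2. For band-limited disturbances, the condition is a rank test (Theorem 2), which for generic weights is a matching condition. For example, with strongly convex costs, every agent may have its own sinusoid in all three of its channels. No agent could reject it alone, and no linear time-invariant distributed controller can, yet the problem is solvable.
3. For sinusoids of known frequencies, under the additional assumptions of Section IV-C, we give an explicit finite-dimensional controller that converges exponentially whenever the rank test holds (Theorem 3).

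Several tools are borrowed: midpoint estimation from optimal recovery [14], signaling through the plant [15], [16], smoothing by dither [17], signal injection as a virtual sensor [18], and slow tuning of IMs [19]. The IM for the actuator disturbances is that of [1]. The main new step is Lemma 2, which shows that once the agents probe their gradients, convex costs can hide no more than quadratic costs can.

Section II formulates the problem, and Section III converts it into an estimation problem. Section IV proves the main results. Sections V and VI give applications and examples, and Section VII concludes.

*Notations:* $|\cdot|$ is the maximum norm, or the cardinality of a set, and $\|\cdot\|$ is the Euclidean norm. A symbol without an agent index is the stack over all agents, and $\mathbf 1$ is the vector of ones. An $N\times N$ matrix acts on $\mathbb R^{Np}$ through its Kronecker product with $I_p$. $L[C,U]$ is the submatrix with rows $C$ and columns $U$.

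## II. PROBLEM FORMULATION

Let $\mathcal G$ be a digraph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with weights $a_{ij}\ge0$ and $a_{ii}=0$. Agent $i$ *measures* agent $j$ if $a_{ij}>0$. The Laplacian is given by $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. The agents are

$$\dot z_i=g_{i1}(z_i,y_i,w),\qquad \dot y_i=g_{i2}(z_i,y_i,w)+q_i(t)+u_i, \tag{1}$$

where $y_i,u_i\in\mathbb R^p$, the maps $g_{i1},g_{i2}$ are locally Lipschitz, and $w$ is an unknown parameter in a compact set $\mathbb W$. Agent $i$ has a cost $f_i$ and receives only

$$\mu_i=\nabla f_i(y_i)+d_i(t),\qquad \nu_i=(Ly)_i+n_i(t). \tag{2}$$

In particular, it does not measure $y_i$. For $d=n=0$, this is the information structure of [1].

**Assumption 1:** $\mathcal G$ is strongly connected.

**Assumption 2:** Each $\nabla f_i$ is locally Lipschitz, and $m_iI\le\nabla^2f_i\le MI$ almost everywhere. The constants satisfy $0\le m_i\le M\le\infty$ and $0<\sum_im_i<\infty$.

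Thus $\sum_if_i$ has a unique minimizer $y^*$. Let $\mathcal H$ be the set of symmetric matrices $H=\mathrm{diag}(H_1,\dots,H_N)$ with $m_iI\le H_i\le MI$.

*Remark 1:* There is a positive vector $\pi$ with $\pi^\top L=0$. Put $\Pi=\mathrm{diag}(\pi)$. Then $\Pi L+L^\top\Pi$ is the Laplacian of a connected undirected graph. Hence, for some $\bar m>0$,

$$x^\top\Pi\big(\mathrm{diag}(m_i)+L\big)x\ge\bar m\|x\|^2 . \tag{3}$$

In particular, $H+L$ is invertible for $H\in\mathcal H$. For undirected graphs we take $\Pi=I$.

**Assumption 3:** For each $R$ there is $R'$ such that, for all $w\in\mathbb W$ and $T>0$, the bounds $|z_i(0)|\le R$ and $|y_i|\le R$ on $[0,T)$ imply $|z_i|\le R'$ on $[0,T)$.

**Assumption 4:** $(d,n)$ belongs to a known nonempty set $\mathcal D$ of signals on $\mathbb R$. This set is invariant under time shifts and closed under locally uniform convergence. Its members have a common bound $B$ and a common Lipschitz constant.

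*Remark 2:* Assumption 4 covers the Lipschitz outputs of every locally Lipschitz exosystem on a compact invariant set. The exosystem may be chaotic, and it may contain unknown frequencies as constant states. Band-limited signals without any exosystem are also covered. Assumption 3 concerns all bounded outputs, whereas the semi-global theorem of [1] needs stability only at $y^*$.

A *scenario* consists of the costs, $w$, the initial states, a measurable $q$, and $(d,n)\in\mathcal D$. For $\rho>0$ and a nondecreasing function $\ell$, let $\mathcal C(\rho,\ell)$ contain the scenarios in which

$$|z(0)|,\ |y(0)|,\ |y^*|,\ |\nabla f_i(y^*)|,\ \sup_t|q(t)|\ \le\ \rho$$

and each $\nabla f_i$ is $\ell(R)$-Lipschitz on $\{y:|y-y^*|\le R\}$ for every $R$.

A *distributed controller* computes $u_i(t)$ from $t$ and the past of $(\mu_i,\nu_i)$. A *centralized controller* may use the past of all measurements. The closed loop must have a unique solution on every interval $[0,T]$. The design may depend on the graph, the model (1), $\mathcal D$ and the bounds, but not on the scenario.

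**Definition 1:** The steady-state error of a controller is

$$\mathcal E=\limsup_{t\to\infty}\ \sup_{\mathcal C(\rho,\ell)}|y(t)-\mathbf 1\otimes y^*| .$$

Let $\mathcal E^*$ be the supremum, over all agents satisfying Assumption 3 and all $(\rho,\ell)$, of the infimum of $\mathcal E$ over distributed controllers. The *exact semi-global problem is solvable* if, for all such agents and all $(\rho,\ell)$, some distributed controller has $\mathcal E=0$.

**Definition 2:** A function $x:(-\infty,0]\to\mathbb R^{Np}$ is a *hidden motion* if there are $(d,n),(\tilde d,\tilde n)\in\mathcal D$, $H\in\mathcal H$ and a constant $\gamma$ with $\sum_i\gamma_i=0$ such that

$$d-\tilde d=Hx+\gamma,\qquad n-\tilde n=Lx\qquad\text{on }(-\infty,0]. \tag{4}$$

The *hidden radius* $r\in[0,\infty]$ is the supremum of $|x(0)|$ over all hidden motions.

Note that $r$ involves neither the agent dynamics nor any nonquadratic cost.

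## III. PROBLEM CONVERSION BASED ON PROBING

Fix $(\rho,\ell)$ and two constants $R_0,V>0$, to be chosen in Section IV. Split the input as $u_i=\bar u_i+\dot P_i$, where $P_i$ is a continuous, piecewise linear test displacement. Put

$$e=y-P-\mathbf 1\otimes y^*,\qquad \psi_i(s)=\nabla f_i(y^*+s).$$

Then $\sum_i\psi_i(0)=0$, and

$$\dot e=g_2+q+\bar u,\qquad \mu_i=\psi_i(e_i+P_i)+d_i,\qquad \nu=Le+LP+n. \tag{5}$$

An *$R$-explanation* on a time interval is a tuple $(\psi,e,d,n)$ in which $\psi$ comes from costs allowed in $\mathcal C(\rho,\ell)$, $(d,n)\in\mathcal D$, and $e$ is $V$-Lipschitz with $|e|\le R$. Its *$A$-record* consists of the functions

$$(t,s)\mapsto\psi_i(e_i(t)+s)+d_i(t)\quad(|s|\le A,\ i\in\mathcal V),\qquad t\mapsto Le(t)+n(t).$$

For $R\le R_0$ and $A\le R_0+1$, all records have a known bound and a known Lipschitz constant $K$ in each argument. The first lemma shows that the agents can acquire and share the record.

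**Lemma 1:** Let $0<A\le R_0+1$ and $\epsilon>0$. For every sufficiently small $\tau$, there is a distributed rule for choosing $P$ on an interval of length $\tau$, called a *round*, with $|P|\le A$ and $P=0$ at both ends. If $|e|\le R_0$ and $|\dot e|\le V$ during the round, then at its end all agents hold the same approximation of the true $A$-record on the round, accurate within $\epsilon$.

*Proof:* Take $\tau$ so small that $K\tau\le\epsilon/3$ and $K\tau<a_{ij}A/2$ for all positive weights. Agent $i$ samples $\nu_i$ at the start of the round. In the first half, it moves $P_i$ through a finite $\epsilon/(3K)$-net of the cube $|s|\le A$, samples $\mu_i$ at each net point, and returns to zero. It quantizes each sample within $\epsilon/3$. These data determine its part of the record within $\epsilon$, and they occupy a fixed number of bits.

Divide the second half into slots, each assigned to one sender $j$. To send a one, agent $j$ makes a triangular pulse of height $A$ in the first coordinate of $P_j$. To send a zero, it keeps $P_j=0$. An agent $i$ that measures $j$ sees $\nu_i=-a_{ij}P_j+(Le+n)_i$. The last term changes by less than $a_{ij}A/2$, so comparing $\nu_i$ at the start and the middle of the slot recovers the bit. By Assumption 1, a fixed finite schedule relays all bits to all agents. ∎

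The next lemma reduces general convex costs to quadratic ones.

**Lemma 2:** Let $A>R$. If two $R$-explanations $(\psi,e,d,n)$ and $(\tilde\psi,\tilde e,\tilde d,\tilde n)$ on $(-\infty,0]$ have the same $A$-record, then $x=\tilde e-e$ is a hidden motion.

*Proof:* Equality of the records gives $n-\tilde n=Lx$ and

$$\tilde\psi_i(\sigma+x_i(t))-\psi_i(\sigma)=d_i(t)-\tilde d_i(t)\quad\text{whenever }|\sigma-e_i(t)|\le A. \tag{6}$$

Convolve $\psi_i$ and $\tilde\psi_i$ with a smooth probability density supported in a cube of radius $\vartheta<A-R$. The resulting smooth maps $\psi_i^\vartheta,\tilde\psi_i^\vartheta$ satisfy (6) on the relatively open set of pairs $(t,\sigma)$ with $|\sigma-e_i(t)|<A-\vartheta$.

Let $J_i$ be the Jacobian of $\tilde\psi_i^\vartheta$. Differentiating in $\sigma$ shows that $J_i(\sigma+x_i(t))$ equals the Jacobian of $\psi_i^\vartheta$ at $\sigma$, which does not depend on $t$. Differentiating in $t$ then gives

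$$DJ_i(\sigma+x_i(t))[\dot x_i(t)]=0 \tag{7}$$

on this set, wherever $\dot x_i(t)$ exists.

For $\theta\in[0,1]$, the point $\sigma=-(1-\theta)x_i(t)$ is allowed in (7), because

$$|\sigma-e_i(t)|=|(1-\theta)\tilde e_i(t)+\theta e_i(t)|\le R .$$

So the Lipschitz function $t\mapsto J_i(\theta x_i(t))$ has zero derivative almost everywhere. Consequently,

$$H_i^\vartheta=\int_0^1J_i(\theta x_i(t))\,d\theta$$

is independent of $t$. It is an average of Hessians, so $H^\vartheta\in\mathcal H$. Setting $\sigma=0$ in the smoothed identity yields

$$d_i-\tilde d_i=H_i^\vartheta x_i+\tilde\psi_i^\vartheta(0)-\psi_i^\vartheta(0).$$

The matrices $H^\vartheta$ stay bounded as $\vartheta\to0$, since $\tilde\psi$ is locally Lipschitz. Passing to a convergent subsequence gives (4) with $\gamma=\tilde\psi(0)-\psi(0)$, and $\sum_i\gamma_i=0$. ∎

**Lemma 3:** Let $r<\infty$, $A>R$ and $\delta>0$. There are $T,\epsilon>0$ such that any two $R$-explanations on $[t-T,t]$ whose $A$-records differ by at most $\epsilon$ satisfy $|e(t)-\tilde e(t)|\le r+\delta$.

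*Proof:* By shift invariance, take $t=0$. If the claim fails, there is a counterexample for each pair $(T,\epsilon)=(k,1/k)$. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence of these counterexamples converges locally uniformly in every component. All conditions defining an explanation are preserved in the limit. We obtain two explanations on $(-\infty,0]$ with equal records and $|e(0)-\tilde e(0)|\ge r+\delta$. This contradicts Lemma 2. ∎

## IV. MAIN RESULTS

### A. Attainable Accuracy and Exact Solvability

**Theorem 1:** Let Assumptions 1–4 hold.

1. For all $(\rho,\ell)$, there is a distributed sampled-data controller under which $(z,y)$ is bounded and $\mathcal E\le r$.
2. For each $r'<r$, there is $(\rho,\ell)$ such that every centralized controller for single-integrator agents has $\mathcal E\ge r'/2$.

Consequently,

$$r/2\le\mathcal E^*\le r,$$

and the exact semi-global problem is solvable if and only if $r=0$.

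*Proof:* We prove the lower bound first and then build the controller.

*Step 1: Lower bound.* Take a hidden motion with $|x(0)|\ge r'$. It is bounded and Lipschitz, because

$$x=(H+L)^{-1}(d-\tilde d+n-\tilde n-\gamma). \tag{8}$$

For $T>0$, consider two scenarios for $\dot y=q+u$.

- The first has gradients $H_iy_i$, sensor disturbances $(d,n)(t-T)$, $q=0$ and $y(0)=0$.
- The second has gradients $H_iy_i+\gamma_i$, sensor disturbances $(\tilde d,\tilde n)(t-T)$ and initial output $x(-T)$. Its actuator disturbance is $\dot x(t-T)$ on $[0,T]$ and zero afterwards.

Both have $y^*=0$, and both lie in a class $\mathcal C(\rho,\ell)$ that does not depend on $T$. Under a common input, their outputs differ by $x(t-T)$ on $[0,T]$, and by (4) their measurements coincide. Any controller therefore applies the same input in both. One of them has $|y(T)|\ge r'/2$, which proves 2).

*Step 2: A coarse bound.* Consider

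$$\dot e=-\kappa\big(\psi(e)-\psi(0)+Le-b(t)\big),\qquad |b|\le\rho+2B+2,\quad|e(0)|\le2\rho. \tag{9}$$

By (3), $e^\top\Pi e$ decreases whenever $\|e\|>\|\Pi b\|/\bar m$. Hence there is $R_0$, independent of $\kappa>0$, such that all solutions satisfy $|e|\le R_0-1$.

As long as $|e|\le R_0$ and $|P|\le R_0+1$, Assumption 3 bounds $z$ and gives a constant $\Lambda>0$ with $|g_2+q|\le\Lambda$. In *stage 0*, apply $\bar u_i=-\Lambda(\mu_i+\nu_i)$, sampled at the start of each round and held. Choose $V\ge3\Lambda$ to bound $|\dot e|$ under this law on $|e|\le R_0$. This fixes $K$. If $2K\tau\le1$, the sampling error is at most one, so (5) has the form (9) with $\kappa=\Lambda$. By continuation, $|e|\le R_0-1$ throughout stage 0.

If $r\ge R_0$, running this law forever with $P=0$ proves 1). Assume now that $r<R_0$.

*Step 3: Estimation.* For $k\ge0$, set

$$\delta_k=2^{-k}(R_0-r/2),\qquad R_k=r/2+\delta_k,\qquad A_k=R_k+2^{-k}.$$

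Let $(T_k,\epsilon_k)$ be given by Lemma 3 for $(R_k,A_k,\delta_{k+1})$. Say that $(\mathrm I_k)$ holds at the end $t$ of a round if $|e|\le R_k$ on $[t-T_k,t]$ and the agents share the $A_k$-record on this interval within $\epsilon_k/2$. By Lemma 1, running stage 0 for a time of at least $T_0$ establishes $(\mathrm I_0)$.

Suppose that $(\mathrm I_k)$ holds. Consider all $R_k$-explanations whose records lie within $\epsilon_k/2$ of the shared data. The true one is among them. By Lemma 3, each coordinate of their values $e(t)$ ranges over a set of diameter at most $r+\delta_{k+1}$. The coordinatewise midpoint $\hat e$ is a function of the shared data, and

$$|\hat e-e(t)|\le(r+\delta_{k+1})/2. \tag{10}$$

*Step 4: Refinement.* Stage $k+1$ starts with $(\mathrm I_k)$. Its rounds have amplitude $A_k$, accuracy $\min(\epsilon_k,\epsilon_{k+1})/2$, and length $\tau\le\delta_{k+1}/(6\Lambda)$. In each round, apply

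$$\bar u=-2\Lambda\,\mathrm{sgn}(\hat e)$$

coordinatewise, using the estimate available at the start of the round. Then $|\dot e|\le3\Lambda$, so each coordinate of $e$ moves by at most $\delta_{k+1}/2$ in a round.

A coordinate that starts the round with modulus at most $(r+\delta_{k+1})/2$ therefore stays within $R_{k+1}$. By (10), any other coordinate has its sign estimated correctly. It keeps this sign during the round, and its modulus decreases at a rate of at least $\Lambda$.

Thus $|e|$ stays below $R_0$, the property $(\mathrm I_k)$ persists, and $|e|\le R_{k+1}$ after a time $R_0/\Lambda$. End the stage with the first round that brings its duration to at least $R_0/\Lambda+T_{k+1}$. Since $A_{k+1}\le A_k$, the property $(\mathrm I_{k+1})$ then holds.

The switching times do not depend on the scenario and tend to infinity. During stage $k+1$, we have $|y-\mathbf 1\otimes y^*|\le R_k+A_k$, which tends to $r$. This proves 1). ∎

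*Remark 3:* The sampling rate, memory and input amplitude of this controller may grow without bound, and no complexity estimate is claimed. Remaining forever in a sufficiently late stage gives a periodic finite-memory controller with bounded inputs and $\mathcal E\le r+\delta$, for any prescribed $\delta>0$.

### B. A Rank Condition at Each Frequency

Let $S_i^d,S_i^n\subset\mathbb R$ be compact, symmetric and possibly empty. Let $\mathcal D$ consist of all continuous $(d,n)$ bounded by $B>0$ such that the distributional Fourier transforms of $d_i$ and $n_i$ are supported in $S_i^d$ and $S_i^n$, respectively. A bounded function with spectrum in $[-\bar\omega,\bar\omega]$ is real analytic, and by Bernstein's inequality its derivative is at most $\bar\omega$ times its supremum norm. Hence Assumption 4 holds.

For $\omega\ne0$, define

$$U_\omega=\{i:\omega\in S_i^d\text{ or }m_i=0\},\qquad C_\omega=\{i:\omega\notin S_i^n\}.$$

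The agents in $U_\omega$ cannot rely on their gradients to reveal motion at frequency $\omega$. The agents in $C_\omega$ have clean relative sensors at that frequency.

**Theorem 2:** Under Assumptions 1–3, the exact semi-global problem is solvable for this $\mathcal D$ if and only if both of the following hold.

- **(C1)** No $S_i^d$ contains $0$, and at most one $S_i^n$ contains $0$.
- **(C2)** For every $\omega\neq0$, the set $U_\omega$ is empty or $L[C_\omega,U_\omega]$ has full column rank.

If either condition fails, then for single integrators with quadratic costs no centralized controller achieves convergence in every scenario, even nonuniformly. Constants or single sinusoids of arbitrarily small amplitude suffice to prevent it.

*Proof:* Assume (C1) and (C2), and let $x$ be a hidden motion. Formula (8) extends it to a bounded analytic function on $\mathbb R$, and (4) extends by analyticity.

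Fix $\omega\ne0$. Take an open interval around $\omega$ that avoids $0$ and each set $S_i^d$ or $S_i^n$ not containing $\omega$. On this interval, (4) shows that the Fourier transform of $x_i$ vanishes for $i\notin U_\omega$, and that of $(Lx)_i$ vanishes for $i\in C_\omega$. By (C2), the transform of $x$ vanishes there. It is therefore supported in $\{0\}$, so $x$ is a bounded polynomial, that is, a constant.

Now (C1) gives $Hx+\gamma=0$, and $(Lx)_i=0$ for all but at most one $i$. Since $\pi^\top L=0$ and $\pi$ is positive, $Lx=0$. Thus $x=\mathbf 1\otimes a$ with $\sum_iH_ia=-\sum_i\gamma_i=0$. Hence $x=0$ and $r=0$, and Theorem 1 applies.

For the converse, work in one output coordinate. Take $H=\mathrm{diag}(m_i)$, $(\tilde d,\tilde n)=0$ and a small $\delta>0$.

- If (C2) fails at $\omega$, take $\xi\ne0$ supported in $U_\omega$ with $L\xi=0$ on $C_\omega$. Put $x=\delta\xi\cos\omega t$ and $\gamma=0$.
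- If $0\in S_j^d$, put $x=\delta\mathbf 1$. Choose $\gamma$ with zero sum such that $Hx+\gamma$ is supported at $j$.
- If $0\in S_j^n\cap S_k^n$ with $j\ne k$, solve $Lx=\delta(\pi_k\mathbf e_j-\pi_j\mathbf e_k)$, where $\mathbf e_j,\mathbf e_k$ are coordinate vectors. Add a multiple of $\mathbf 1$ so that $\sum_im_ix_i=0$, and put $\gamma=-Hx$.

In each case, $(d,n)=(Hx+\gamma,Lx)$ lies in $\mathcal D$, relation (4) holds on all of $\mathbb R$, and $x$ does not tend to zero. The two scenarios of Step 1 above, with no time shift and actuator disturbance $\dot x$ for all $t\ge0$ in the second, are then indistinguishable forever. They cannot both converge. ∎

### C. Finite-Dimensional Design

In this subsection, $p=1$, $M<\infty$, and $a_{ij}=a_{ji}$. The sets $S_i^d,S_i^n$ are finite and do not contain $0$. The actuator disturbances may be unbounded, but they are generated by

$$\dot v_i=\Phi_iv_i,\qquad q_i=\Psi_iv_i,$$

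where $(\Psi_i,\Phi_i)$ is known and observable. By adding a mode if needed, we take $\Phi_i$ singular. Choose $G_i$ such that $F_i=\Phi_i+G_i\Psi_i$ is Hurwitz. Assumption 3 is replaced by the following.

**Assumption 5:** There are continuous maps $z_i^*(\bar y,w)$ and, for each $\rho$, a number $\alpha_0>0$ with this property. For all $\alpha\in(0,\alpha_0]$ and $R>0$, there is $C$ such that, whenever $|\bar y|,|z_i(0)|\le\rho$ and $w\in\mathbb W$, the bound $|y_i-\bar y|\le Re^{-\alpha t}$ on an interval $[0,T)$ implies $|z_i-z_i^*(\bar y,w)|\le Ce^{-\alpha t}$ there.

The FitzHugh–Nagumo and Lorenz agents of [1] satisfy this assumption, since their inverse dynamics are cascades of stable linear filters with polynomial inputs.

Let $\phi=\mathrm{col}(\phi_0,\dots,\phi_J)$ consist of $\phi_0=1$ and the functions $\cos\omega t,\sin\omega t$ for all positive sensor frequencies $\omega$. Let $\omega_k$ be the frequency of $\phi_k$. Write $d_i=\phi^\top d_i^\circ$ and $n_i=\phi^\top n_i^\circ$. For vectors $b_i\in\mathbb R^{J+1}$, let $b_i^k$ be the $k$th entry and $b^k=\mathrm{col}(b_1^k,\dots,b_N^k)$.

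Define diagonal zero-one matrices $E^k$ and $D^k$ as follows: $E^k_{ii}=1$ exactly when $k\ne0$ and $\omega_k\notin S_i^d$, and $D^k_{ii}=1$ exactly when $\omega_k\notin S_i^n$. Put

$$A(t)=A_0e^{-\alpha t},\qquad c_k(\theta)=\sqrt2\sin((k+2)\theta),\qquad K_k(t)=\frac1\beta\int_0^tc_k(\Omega s)\phi(s)\,ds,$$

and $t_1=2\pi/\Omega$. The controller starts from zero and is

$$
\begin{aligned}
\dot\eta_i&=F_i\eta_i+G_iu_i,\\
\dot o_i&=t_1^{-1}\,1_{[0,t_1]}(t)\,\mu_i,\qquad \bar\mu_i=\mu_i-e^{-\alpha t}o_i,\\
\dot a_i&=\phi(\bar\mu_i-\phi^\top a_i),\qquad \dot b_i=\phi(\nu_i-\phi^\top b_i),\\
\dot\chi_i^k&=E^k_{ii}a_i^k+\beta^{-1}c_k(\Omega t)\nu_i,\qquad \zeta_i^k=\varepsilon(\chi_i^k-K_k^\top b_i),\\
u_i&=-\kappa(\bar\mu_i+\nu_i+\phi^\top\zeta_i)-\Psi_i\eta_i+\Omega\Big(A(t)\cos\Omega t+\beta\sum_kc_k'(\Omega t)D^k_{ii}b_i^k\Big).
\end{aligned}\tag{11}
$$

Here $a_i$ and $b_i$ estimate the harmonics of the two measurements. The clean entries of $b_i$ are modulated onto the agent's motion and demodulated by its neighbors. The term $K_k^\top b_i$ restores the conservation law. The decaying probe $A(t)$ makes each gradient nearly linear at the scale of the current error, and $o_i$ removes the initial offset caused by the probe.

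We first treat the linear system that results from averaging. Its state is $\tilde X=(\xi,\tilde a,\tilde b,\tilde\zeta)$, restricted to the invariant subspace $\mathbf 1^\top\tilde\zeta^0=0$, and its inputs are $\varrho_1,\varrho_2$:

$$
\begin{aligned}
\dot\xi&=-\kappa\Big((H+L)\xi+\sum_k\phi_k\tilde\zeta^k+\varrho_1\Big),\qquad \dot{\tilde\zeta}^k=\varepsilon(E^k\tilde a^k+LD^k\tilde b^k),\\
\dot{\tilde a}_i&=\phi\big((H\xi+\varrho_2)_i-\phi^\top\tilde a_i\big),\qquad \dot{\tilde b}_i=\phi\big((L\xi)_i-\phi^\top\tilde b_i\big).
\end{aligned}\tag{12}
$$

**Lemma 4:** Under (C2), there are $\varepsilon,\lambda,\kappa_0>0$ and $C_0\ge1$ such that, for all $H\in\mathcal H$, $\kappa\ge\kappa_0$ and $t\ge t_0$,

$$\|\tilde X(t)\|\le C_0e^{-\lambda(t-t_0)}\|\tilde X(t_0)\|+C_0\sup_{[t_0,t]}(\|\varrho_1\|+\|\varrho_2\|).$$

*Proof:* Put

$$x^k=-(H+L)^{-1}\tilde\zeta^k,\quad \hat\xi=\xi-\sum_k\phi_kx^k,\quad \hat a^k=\tilde a^k-Hx^k,\quad \hat b^k=\tilde b^k-Lx^k,$$

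and $Y=(\hat a,\hat b)$. Let $Q_k=E^kH+LD^kL$. For $k\neq0$, this matrix is positive definite by (C2). Moreover, $Q_0=L^2$ is positive definite on the subspace $\mathbf 1^\top Hx^0=0$, where $x^0$ lies. Since $\mathcal H$ is compact, these forms have a common lower bound $q_0>0$. All constants below are independent of $H$ and $\kappa$.

The function $W_1=\frac12\sum_k(x^k)^\top(H+L)x^k$ satisfies

$$\dot W_1=-\varepsilon\sum_k(x^k)^\top(Q_kx^k+E^k\hat a^k+LD^k\hat b^k)\le-\varepsilon q_0\|x\|^2+C\varepsilon\|x\|\|Y\|.$$

Each block of $Y$ obeys $\dot s=-\phi\phi^\top s$, with inputs that are linear in $\hat\xi$, $\varrho_2$ and $\dot x$. This equation is uniformly exponentially stable because $\phi$ is bounded and persistently exciting [20]. It therefore has a uniformly positive definite, bounded quadratic Lyapunov function $W_2(t,Y)$, with

$$\dot W_2\le-\|Y\|^2+C\|Y\|\big(\varepsilon\|x\|+\varepsilon\|Y\|+\|\hat\xi\|+\|\varrho_2\|\big).$$

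Fix $\varepsilon$ so small that the terms quadratic in $(x,Y)$ in $\dot W_1+\dot W_2$ are negative definite. With $W=\sqrt{W_1+W_2}$, there are $\lambda,C_1>0$ such that, in the sense of Dini derivatives,

$$\dot W\le-4\lambda W+C_1(\|\hat\xi\|+\|\varrho_2\|),\qquad \tfrac{d}{dt}\|\hat\xi\|\le-\kappa\bar m\|\hat\xi\|+\kappa\|\varrho_1\|+C_1W.$$

Let $S=\max\{W,C_1\|\hat\xi\|/\lambda\}$ and $\kappa_0=2(\lambda+C_1^2/\lambda)/\bar m$. Checking the two cases of the maximum gives $\dot S\le-\lambda S$ whenever

$$S\ge(C_1/\lambda)\max\{\|\varrho_2\|,\ 2\|\varrho_1\|/\bar m\}.$$

Since $S$ is uniformly equivalent to $\|\tilde X\|$, the claim follows. ∎

**Theorem 3:** In the setting of this subsection, let Assumptions 1, 2, 5 and (C2) hold. For every $\rho$, there are positive $\varepsilon,\beta,\alpha,A_0,\kappa,\Omega$ and $C$ such that (11) gives

$$|y(t)-y^*\mathbf 1|\le Ce^{-\alpha t}$$

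whenever $|z(0)|,|y(0)|,|y^*|,|f_i'(y^*)|,|v_i(0)|\le\rho$. If $q$ is bounded, all closed-loop signals are bounded. Conversely, if (C2) fails at $\omega$ and every $\Phi_i$ has eigenvalues $\pm\mathrm j\omega$, then no controller achieves this, even for single integrators.

*Proof:* The converse follows from the first construction in the proof of Theorem 2. For the direct part, take $\varepsilon,\lambda,C_0$ from Lemma 4, and fix $T$ with $C_0e^{-\lambda T}\le1/8$. We shall choose $\delta$, $(\beta,\alpha)$, $A_0$, $\kappa$ and $\Omega$, in this order. Throughout, $2C_0\delta\le1$, $\beta\le1$, $\alpha T\le\ln2$, and $\Omega\ge\max\{\kappa,\omega_1,\dots,\omega_J\}$.

*Step 1: The actuator disturbance.* Put $g_i^*=g_{i2}(z_i^*(y^*,w),y^*,w)$ and $\bar g_i=g_{i2}-g_i^*$. Since $\Phi_i$ is singular and the pair is observable, $q_i+g_i^*=\Psi_i\bar v_i$ for an exosystem solution $\bar v_i$ with uniformly bounded initial value. As in [1], let $\bar\eta_i=\eta_i-\bar v_i-G_i(y_i-y^*)$. Then

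$$\dot{\bar\eta}_i=F_i\bar\eta_i+F_iG_i(y_i-y^*)-G_i\bar g_i,$$

$$\Delta_i:=g_{i2}+q_i-\Psi_i\eta_i=\bar g_i-\Psi_i\bar\eta_i-\Psi_iG_i(y_i-y^*).$$

Take $\alpha\le\alpha_0$ and below the stability margins of all $F_i$. By Assumption 5, on any initial interval and for any input,

$$|y-y^*\mathbf 1|\le Re^{-\alpha t}\quad\Longrightarrow\quad|\Delta|\le C(R,\alpha)e^{-\alpha t}. \tag{13}$$

*Step 2: Coordinates.* Define

$$\check y=y-A(t)\sin(\Omega t)\mathbf 1-\beta\sum_kc_k(\Omega t)D^kb^k,\qquad \check\zeta_i^k=\varepsilon(\chi_i^k-K_k^\top n_i^\circ),$$

and $X=(\check y,a,b,\check\zeta)$. Then

$$
\begin{aligned}
\dot{\check y}&=-\kappa\Big(\bar\mu+\nu+\sum_k\phi_k\zeta^k\Big)+\Delta+\alpha A\sin(\Omega t)\mathbf 1-\beta\sum_kc_kD^k\dot b^k,\\
\dot{\check\zeta}^k&=\varepsilon\big(E^ka^k+\beta^{-1}c_kLy\big).
\end{aligned}\tag{14}
$$

In particular, $\mathbf 1^\top\check\zeta^0\equiv0$. Also $\zeta_i^k-\check\zeta_i^k=-\varepsilon K_k^\top(b_i-n_i^\circ)$, and $K_k=O(1/(\beta\Omega))$ uniformly in time.

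*Step 3: A path of equilibria.* On $[0,t_1]$, and while $\|X-X(0)\|\le1$, the derivative $\dot X$ is bounded independently of $\Omega$. So for large $\Omega$ we have $\|X-X(0)\|\le1$ and $A_0-A(t)\le1$ on all of $[0,t_1]$. After $t_1$, the state $o_i$ is constant. Using this value, define for $0\le A\le A_0$

$$\psi_i^A(s)=\frac1{2\pi}\int_0^{2\pi}f_i'(s+A\sin\theta)\,d\theta-\frac A{A_0}o_i .$$

Write $O(1)$ for bounds independent of $\delta,\beta,\alpha,A_0,\kappa,\Omega$ and the scenario. On $[0,t_1]$ we have $y_i=A_0\sin\Omega t+O(1)$. Hence $\psi_i^{A_0}(0)=O(1)$, and $|o_i|\le(M+1)A_0$ for large $A_0$.

The function $\psi_i^A$ has slopes in $[m_i,M]$ and is $(2M+1)$-Lipschitz in $A$. Let $y^A$ be the zero of $\sum_i\psi_i^A$, and put $\gamma_i^A=\psi_i^A(y^A)$. With $\mathbf e_0=\mathrm{col}(1,0,\dots,0)$, define $X^A$ by

$$\check y=y^A\mathbf 1,\quad a_i=d_i^\circ+\gamma_i^A\mathbf e_0,\quad b_i=n_i^\circ,\quad \check\zeta_i=-d_i^\circ-n_i^\circ-\gamma_i^A\mathbf e_0 .$$

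This point satisfies $\mathbf 1^\top\check\zeta^0=0$. Moreover, $y^0=y^*$, $X^{A_0}=O(1)$, and $A\mapsto X^A$ is Lipschitz with a constant $C_2=O(1)$. For large $A_0$, it follows that

$$\|X(t_0)-X^{A(t_0)}\|\le\delta A(t_0) \tag{15}$$

holds at $t_0=t_1$. We show by induction that (15) holds at $t_0=t_1+jT$ for every integer $j\ge0$.

*Step 4: Averaging on one window.* Assume (15). Put $\bar A=A(t_0)$ and $\tilde X=(\xi,\tilde a,\tilde b,\tilde\zeta)=(X-X^{\bar A})/\bar A$. Work on the maximal initial part of $[t_0,t_0+T]$ where $\|\tilde X\|\le2C_0\delta$. Since $D^k(n^\circ)^k=0$,

$$y=y^{\bar A}\mathbf 1+\bar A\Big(\xi+e^{-\alpha(t-t_0)}\sin(\Omega t)\mathbf 1+\beta\sum_kc_kD^k\tilde b^k\Big).$$

Therefore

$$|y-y^*\mathbf 1|\le C_3A(t) \tag{16}$$

with $C_3=O(1)$. The same bound holds on the earlier windows by induction, and on $[0,t_1]$ for large $A_0$. By (13), $\Delta/\bar A$ is bounded independently of $\kappa$, $\Omega$ and $t_0$.

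Put $\tilde\mu_i=(\bar\mu_i-d_i-\gamma_i^{\bar A})/\bar A$ and $\tilde\nu=Ly/\bar A$. Since $E^0=0$ and $E^k(d^\circ)^k=0$, equations (11) and (14) become

$$
\begin{aligned}
\dot\xi&=-\kappa\Big(\tilde\mu+\tilde\nu+\sum_k\phi_k\tilde\zeta^k\Big)+\tilde\Delta,\qquad \dot{\tilde\zeta}^k=\varepsilon(E^k\tilde a^k+\beta^{-1}c_k\tilde\nu),\\
\dot{\tilde a}_i&=\phi(\tilde\mu_i-\phi^\top\tilde a_i),\qquad \dot{\tilde b}_i=\phi(\tilde\nu_i-\phi^\top\tilde b_i).
\end{aligned}\tag{17}
$$

Here $\tilde\Delta$ collects the last three terms of the first line of (14) and the term in $\kappa(\zeta-\check\zeta)$, all divided by $\bar A$. Since $\Omega\ge\kappa$, we have $\|\tilde\Delta\|\le C_4$, with $C_4$ independent of $\kappa$, $\Omega$ and $t_0$.

Apart from $\tilde\Delta$, the right side of (17) is a function of $(t,\tilde X,\theta)$ evaluated at $\theta=\Omega t$. This function is $2\pi$-periodic in $\theta$. It is bounded and Lipschitz in $(t,\tilde X)$, uniformly in $\Omega$, $t_0$ and the scenario. Averaging over $\theta$ replaces $\tilde\nu$ by $L\xi$ and $\beta^{-1}c_k\tilde\nu$ by $LD^k\tilde b^k$, because the $c_k$ are orthonormal with zero mean.

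To average $\tilde\mu$, let $\mathfrak a(s)=1/(\pi\sqrt{1-s^2})$ for $|s|<1$, and zero elsewhere. Then

$$(\psi_i^{\bar A})'(y^{\bar A}+\bar A\xi_i)=\int f_i''(y^{\bar A}+\bar As)\,\mathfrak a(s-\xi_i)\,ds .$$

This differs from $H_i:=(\psi_i^{\bar A})'(y^{\bar A})\in[m_i,M]$ by at most $M\varpi(|\xi_i|)$, where

$$\varpi(h)=\sup_{|s|\le h}\|\mathfrak a(\cdot-s)-\mathfrak a\|_{L^1}\to0\qquad(h\to0).$$

The modulus $\varpi$ depends neither on the cost nor on $\bar A$. Thus the average of $\tilde\mu$ is $H\xi+\varrho_2$, with

$$\|\varrho_2\|\le C_5\big(\delta\,\varpi(2C_0\delta)+\beta+\alpha T\big),\qquad C_5=O(1).$$

So $\tilde X$ solves (12) with $\varrho_1=\varrho_2-\tilde\Delta/\kappa$, plus an additive oscillatory term that also lies in the subspace $\mathbf 1^\top\tilde\zeta^0=0$. The function $\tilde X$ is Lipschitz in time, uniformly in $\Omega$. Hence the oscillatory term has integral $O(\Omega^{-2})$ over each period, and its primitive on the window is $O(\Omega^{-1})$. Integration by parts in the variation-of-constants formula bounds its effect by $C_6/\Omega$, with $C_6$ independent of $\Omega$ and $t_0$. Lemma 4 now gives

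$$\|\tilde X(t)\|\le C_0e^{-\lambda(t-t_0)}\delta+2C_0C_5\big(\delta\varpi(2C_0\delta)+\beta+\alpha T\big)+\frac{C_0C_4}\kappa+\frac{C_6}\Omega. \tag{18}$$

*Step 5: Choice of parameters.* Make the following choices in order.

- Take $\delta$ with $2C_0C_5\varpi(2C_0\delta)\le1/32$.
- Take $\beta,\alpha$ with $2C_0C_5(\beta+\alpha T)\le\delta/32$ and $C_2\alpha T\le\delta/4$.
- Take $A_0$ as large as Steps 3 and 4 require.
- Take $\kappa\ge\kappa_0$ with $C_0C_4/\kappa\le\delta/32$.
- Take $\Omega$ as large as Step 3 requires, with $C_6/\Omega\le\delta/32$.

Then (18) gives $\|\tilde X\|<2C_0\delta$, so the estimates hold on the whole window. It also gives $\|\tilde X(t_0+T)\|\le\delta/4$. Hence

$$\|X(t_0+T)-X^{A(t_0+T)}\|\le\bar A(\delta/4+C_2\alpha T)\le\delta A(t_0+T).$$

This closes the induction, and (16) holds for all $t\ge0$. The variables $z,\bar\eta,o,a,b,\chi$ are bounded. If $q$ is bounded, then so is $\bar v$ by observability, and hence so are $\eta$ and $u$. ∎

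## V. APPLICATIONS TO NETWORK STRUCTURE

### A. Generic Weights

Fix the edge set. A property holds for *generic weights* if it holds outside the zero set of a nonzero polynomial in the weights. For undirected graphs, the weights are kept symmetric.

**Corollary 1:** Under Assumption 1 and for generic weights, $L[C,U]$ has full column rank if and only if $U\ne\mathcal V$ and there is an injection $U\to C$ that maps each agent to itself or to an agent that measures it.

*Proof:* The conditions are necessary, since $L\mathbf 1=0$ and a nonzero maximal minor has a nonzero term.

Conversely, the injection decomposes into disjoint cycles and paths. Replace each cycle by fixed points, and let $F\ne\mathcal V$ be the set of fixed points. Give weight one to the path edges and weight $\delta$ to all others. In the square submatrix selected by the injection, divide the rows in $F$ by $\delta$ and let $\delta\to0$.

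The limit is block triangular. Each path gives a triangular block with diagonal entries $-1$. The remaining block is the principal submatrix on $F$ of the unweighted Laplacian. It is nonsingular because, for that Laplacian, the form $x^\top\Pi Lx$ of Remark 1 vanishes only on multiples of $\mathbf 1$. So the minor is a nonzero polynomial in the weights. There are finitely many pairs $(C,U)$, which completes the proof. ∎

Thus, for generic weights, (C2) has a simple reading. At each frequency, some agent must have a reliable gradient, and every agent without one needs its own witness with a clean relative sensor.

### B. Disturbances at Unknown Locations

Let $\mathcal D$ contain all $(d,n)$ that are nonzero on at most $k$ of the $2N$ sensors, and whose values, Lipschitz constants and integrals over all intervals are bounded by $B>0$. The locations are fixed but unknown, and there is no exosystem. Let $\deg_{\min}$ be the least number of agents that measure any one agent.

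**Corollary 2:** Let Assumptions 1–3 hold with all $m_i>0$. For generic weights, the exact semi-global problem is solvable for this $\mathcal D$ if and only if

$$2k<\min\{N,\ \deg_{\min}+2\}.$$

*Proof:* Let $x$ be a hidden motion. By (8), its mean over $[-T,0]$ has a limit $\bar x$ as $T\to\infty$. Averaging (4) gives $H\bar x+\gamma=0$ and $L\bar x=0$. As in Theorem 2, this forces $\bar x=0$ and $\gamma=0$. Hence $x(0)$ is supported on a set $U$, and $Lx(0)$ vanishes on a set $C$, with $|U|+N-|C|\le2k$.

Conversely, a kernel vector $\xi$ of such a matrix $L[C,U]$ gives the hidden motion $x=\delta\xi\cos t$. Indeed, for small $\delta$, the signal $(Hx,Lx)$ is a difference of two members of $\mathcal D$. So $r=0$ exactly when all these matrices have full column rank. The factor two arises as in [12].

Let $\Gamma(S)$ consist of $S$ and all agents that measure a member of $S$. By Corollary 1 and Hall's theorem, rank is lost exactly when $U=\mathcal V$, or when $|\Gamma(S)\cap C|<|S|$ for some $S\subset U$. In the first case, the least value of $|U|+N-|C|$ is $N$. In the second, this number is at least $|\Gamma(S)|+1\ge\deg_{\min}+2$. Equality holds for $U=\{i\}$ and $C=\mathcal V\setminus\Gamma(\{i\})$, where $i$ attains $\deg_{\min}$. Theorem 1 completes the proof. ∎

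## VI. EXAMPLES

All examples have $p=1$.

*Example 1 (every channel disturbed):* Let $0<m_i\le1\le M$. Suppose that $q_i$, $d_i$ and $n_i$ are sinusoids of frequency $\omega_i>0$, where the $\omega_i$ are distinct. An isolated agent with a quadratic cost could not distinguish these disturbances from its own motion. In the network, $U_{\omega_i}=\{i\}$ and $C_{\omega_i}=\mathcal V\setminus\{i\}$. Some agent measures $i$, so (C1) and (C2) hold, and the problem is solvable on every strongly connected graph.

No finite-dimensional linear time-invariant distributed controller started from zero solves it. This includes the controller of [1]. To see this, take single integrators, $f_i=y^2/2$ and $y(0)=0$, and suppose that $y\to0$ in every scenario. Then the Laplace transform of $y$ has no pole at $\mathrm j\omega_1$.

When only $q_1$ is present, the transform of $u_1=\dot y_1-q_1$ has such a pole. So at least one of the two transfer functions of controller 1 has a pole there. Choose the one whose pole has the highest order, and disturb only its sensor. The transform of $u_1$ then has a pole at $\mathrm j\omega_1$, although now $u_1=\dot y_1$. This is a contradiction.

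*Example 2 (probing is necessary):* Let $N=2$, $m_i=1/2$, $M=\infty$ and $n=0$. Let

$$d_1=v,\qquad d_2=v+v^2+v^3,\qquad v=\mathrm{Re}(ae^{\mathrm jt}),\quad a\in\mathbb C,\ |a|\le1 .$$

In (4) we have $x_1=x_2$, so $d_2-\tilde d_2$ is an affine function of $v-\tilde v$. Comparing second and third harmonics gives $a^2=\tilde a^2$ and $a^3=\tilde a^3$, so $a=\tilde a$. Summing the first equation of (4) over the agents gives $x=0$. Thus $r=0$, and Theorem 1 gives exact optimization.

Now take single integrators with $f_1'(y)=y$, $f_2'(y)=y-y^2+y^3$, $q_i=-\dot v$ and $y_i(0)=-v(0)$. Then $y^*=0$. Under $u=0$, both outputs equal $-v(t)$, and all four measurements vanish identically. Therefore every controller that stays at rest while its measurements are zero must fail, whether or not it is linear or centralized.

*Example 3 (unmodeled sensor errors):* Take an undirected path with unit weights, all $m_i>0$, $M=\infty$ and $d=0$. Let $n$ be any signal whose values and Lipschitz constant are bounded by $B$. A hidden motion has $|Lx|\le2B$, so

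$$|x_k-x_{k+1}|\le2B\min(k,N-k).$$

It also satisfies $\sum_iH_ix_i=0$. Hence $|x|\le2B\lfloor N^2/4\rfloor$. Constant biases of opposite signs on the two halves of the path, with $H_N\to\infty$, approach this bound. Theorem 1 gives

$$B\lfloor N^2/4\rfloor\le\mathcal E^*\le2B\lfloor N^2/4\rfloor .$$

## VII. CONCLUSION

For nonlinear agents with unity relative degree and bounded-input bounded-state inverse dynamics, the hidden radius determines the attainable worst-case accuracy of distributed optimization within a factor of two. It vanishes precisely when exact semi-global optimization is solvable for the class. For band-limited disturbances, this reduces to a rank test at each frequency. In the sinusoidal setting of Section IV-C, a finite-dimensional controller converges exponentially whenever the test holds. The exact value of $\mathcal E^*$ when $r>0$, global versions of these results, and designs without a common clock remain open.
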